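# Sharp convergence rates and unbounded trajectories for a doubly nonlinear evolution system with Coulomb friction

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Adly, Attouch and Le introduced a doubly nonlinear first-order system with dry friction for minimizing a smooth convex function $f$ on a Hilbert space. When the friction potential is a multiple of the Hilbert norm and minimizers exist, its trajectories converge weakly and the values converge at the rate $o(1/t)$. We determine what remains of these results for the pointwise Coulomb friction $r\|\cdot\|_{L^1}$ on $L^2$. For all positive parameters, the optimal rate of the values is $\mathcal O(t^{-\theta})$, where $\theta\in(0,1)$ solves an explicit scalar equation. It is attained in $L^2(0,1)$ by a convex function with Lipschitz gradient, along a trajectory whose distance to the minimizers grows like $t^{(1-\theta)/2}$. The exponent depends only on the product $\gamma\beta$ of the two damping parameters, and $\theta\sim\ln2/\ln(1/(\gamma\beta))$ as $\gamma\beta\to0$. For $\ell^1$ friction in $\mathbb R^n$, it is also the optimal exponent among dimension-free bounds proportional to the squared initial distance. For the inertial system obtained by time scaling and averaging, with damping $\alpha/s$ and $\alpha>1+2\theta$, the optimal rate is $\mathcal O(s^{-2\theta})$.

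Mathematics Subject Classifications: 34G20, 37N40, 46N10, 90C25.

Key words and phrases: convex optimization; doubly nonlinear evolution; Coulomb friction; optimal rates; Hamilton–Jacobi inequality; time scaling; averaging.

## 1 Introduction

Dry friction dissipates energy, so one may expect that adding it to a convex gradient system does no harm to convergence. The results of Adly, Attouch and Le [3] support this expectation. They concern the system

$$\text{(DRYAD)}\qquad \gamma\big(\dot x(t)+\beta\nabla f(x(t))\big)+\partial\varphi\big(\dot x(t)+\beta\nabla f(x(t))\big)+\nabla f(x(t))\ni0$$

in a real Hilbert space $\mathcal H$, with $\varphi=r\|\cdot\|$. For $\beta>0$ and a convex $f$ having minimizers, [3, Corollary 3.1] gives four properties:

1. $\|\nabla f(x(t))\|=o(1/\sqrt t)$;
2. $\int^\infty t\|\nabla f(x(t))\|^2dt<\infty$;
3. $f(x(t))-\min f=o(1/t)$;
4. $x(t)$ converges weakly to a minimizer.

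The first is obtained by a dual argument. It shows that the gradient eventually stays below the threshold $r$. From then on the system is a gradient flow, which gives the other three.

The potential $r\|\cdot\|$ imposes a single threshold on the whole state. In Coulomb's law, each material point has its own threshold. In this paper we find exactly how far the four properties extend to that law. Our standing assumptions are

$$\begin{cases}\mathcal H=L^2(\Omega,\mu)\text{ with }\mu\text{ finite},\qquad \varphi(v)=r\int_\Omega|v|\,d\mu,\qquad \beta,\gamma,r>0;\\ f:\mathcal H\to\mathbb R\text{ is convex and differentiable, and }\nabla f\text{ is Lipschitz on bounded sets};\\ S=\operatorname{argmin}f\neq\emptyset.\end{cases}$$

They cover $L^2(0,1)$, and also $\mathbb R^n$ with $\varphi=r\|\cdot\|_1$. We exhibit an exponent $\theta=\theta(\gamma\beta)\in(0,1)$, defined by (2.6) below, such that every trajectory satisfies

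$$f(x(t))-\min f=\mathcal O(t^{-\theta}),\qquad \|\nabla f(x(t))\|=\mathcal O\big(t^{-\frac{1+\theta}2}\big),\qquad \operatorname{dist}(x(t),S)=\mathcal O\big(t^{\frac{1-\theta}2}\big).$$

For any $\beta,\gamma,r>0$, we then construct one trajectory in $L^2(0,1)$ for which all three orders are exact. So property 1 survives, while properties 2, 3 and 4 fail, however small $r$ is. Since $\theta\to0$ as $\gamma\beta\to0$, the exponent $1/2$ in property 1 is the best one valid for all parameters.

Both bounds come from one scalar variational problem. Its value function replaces the squared distance in the Lyapunov analysis. Its extremal, copied at all scales, gives the counterexample.

### 1.1 Some background

#### 1.1.1 Steepest descent

Bruck [7] proved that the gradient flow of a convex function with minimizers converges weakly, and Baillon [6] showed that the convergence need not be strong. Along this flow the distance to every minimizer is nonincreasing, and the values converge at the rate $o(1/t)$. Attouch, Boţ and Nguyen [4] converted this into the rate $o(1/s^2)$ for an inertial system, by time scaling and averaging.

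#### 1.1.2 Dry friction

The use of dry friction in optimization was developed in [1, 2, 3]. There $\varphi$ is convex and continuous, vanishes at $0$, and satisfies $\varphi\geq r\|\cdot\|$. This is called property $(DF)_r$. The $\ell^1$ friction on $\mathbb R^n$ has it. The Coulomb potential on $L^2(0,1)$ lacks only the last inequality. The sum of an $L^1$ term and a viscous term is a standard dissipation for doubly nonlinear equations; see [9, 12] for the existence theory.

#### 1.1.3 Dual estimates

Solved for the velocity, (DRYAD) takes the form $\dot x=-\nabla G(\nabla f(x))$ with $G$ convex. This is the continuous version of the dual space preconditioning of Maddison, Paulin, Teh and Doucet [11], who bound $G(\nabla f)$ by $\mathcal O(1/k)$ after $k$ steps. The dual estimate of [3] is of the same kind. Without a bound on the trajectory, such estimates do not directly give a rate for the values. For a related method, Laude and Patrinos [10] list the complexity in the convex case as an open problem. We know of no earlier sharp rate, or unbounded trajectory, for (DRYAD) with Coulomb friction.

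Two of our tools are borrowed. Proving a sharp inequality through a special function, and reading the extremal from its equality cases, is the verification method of optimal control, familiar in analysis from Burkholder's work [8]. To recover a smooth convex function from prescribed values and gradients, we use the criterion of Taylor, Hendrickx and Glineur [13] and of Azagra and Mudarra [5].

### 1.2 Contents

Section 2 defines the exponent and proves the upper bounds. Section 3 constructs the trajectory that attains them. Section 4 studies the exponent and treats $\ell^1$ friction in $\mathbb R^n$. Section 5 deals with the inertial system. The extension criterion is recalled in the appendix.

The letters $c,C$ denote positive constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$.

## 2 Study of (DRYAD) with Coulomb friction

### 2.1 Normalization, wellposedness, and the dual estimate

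The proximal mapping of $\varphi$ is pointwise soft thresholding. With $g(t)=\nabla f(x(t))$, the system therefore reads

$$\dot x=-\beta g-\tfrac1\gamma\operatorname{sgn}(g)(|g|-r)_+.$$

Fix $x_*\in S$. Replace $x$ by $(x-x_*)/(\beta r)$ and $f$ by $\big(f(x_*+\beta r\,\cdot)-\min f\big)/(\beta r^2)$. This multiplies a Lipschitz constant of $\nabla f$ by $\beta$. We obtain the normalized system

$$\dot x=-T(g),\qquad g=\nabla f(x),\qquad \min f=f(0)=0,\tag{2.1}$$

where $T$ acts pointwise and

$$T(g)=g+\Big(\frac1\varepsilon-1\Big)\operatorname{sgn}(g)(|g|-1)_+,\qquad \varepsilon=\frac{\gamma\beta}{1+\gamma\beta}\in(0,1).$$

All proofs are written for (2.1). Equivalently $g=-A(\dot x)$, where $A=T^{-1}$ is the odd function with

$$A(v)=v\quad(0\le v\le1),\qquad A(v)=\varepsilon v+1-\varepsilon\quad(v\ge1).$$

The vector field of (2.1) is Lipschitz on bounded sets, and $\frac d{dt}f(x)=-\langle g,T(g)\rangle\le-\varepsilon\|\dot x\|^2$. Hence the Cauchy problem has a unique global solution.

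Let $G$ be the convex function on $\mathcal H$ with $G(0)=0$ and $\nabla G=T$. Then

$$\tfrac12\|g\|^2\le G(g)\le\langle g,T(g)\rangle\le\varepsilon^{-1}\|g\|^2.\tag{2.2}$$

The dual argument of [3] applies. The curve $g$ is locally Lipschitz, and monotonicity of $\nabla f$ gives $\frac d{dt}G(g)=-\langle\dot x,\dot g\rangle\le0$ almost everywhere. Integrating $G(g)\le-\frac d{dt}f(x)$ over $[t/2,t]$ yields

$$\|g(t)\|^2\le\frac4t\,f(x(t/2)).\tag{2.3}$$

### 2.2 The critical exponent

For $p\in(0,1)$, set

$$\sigma=\sqrt{1-p^2},\qquad a=\frac{\sigma+1-p}2,\qquad b=\frac{\sigma-1+p}2,\qquad c_\pm=\frac{1\pm\sigma}2.$$

Then $0<b<a<1$ and $2b<p$. Moreover,

$$\begin{gathered}a+b=\sigma,\qquad a-b=1-p,\qquad 2ab=p(1-p),\\ c_+=\tfrac p2+a,\qquad c_-=\tfrac p2-b,\qquad (1-p)c_+=a^2,\qquad(1-p)c_-=b^2.\end{gathered}\tag{2.4}$$

Define

$$V(y)=\begin{cases}c_-y^2,&0\le y\le 1/b,\\[1mm] \dfrac p{2b^2}\Big(\dfrac{b(1+y)}{1+b}\Big)^{1+p}-y,&y\ge1/b.\end{cases}$$

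By (2.4) we have $p(1+p)=2(1+b)(p-b)$ and $p(p-b)=(1+b)(p-2b)$. It follows that both branches have value $c_-/b^2$, derivative $p/b-2$ and second derivative $p-2b$ at $1/b$. So $V$ is of class $C^2$, and $V''$ is positive and nonincreasing. In particular $V'(y)\le2c_-y$ and $V(y)\le c_-y^2$.

Now set

$$E(p)=\max_{y\ge1/b}\ \frac{V(y)-y}{c_+y^2-y}.$$

The denominator is positive because $c_+>b$. The quotient is positive for large $y$, and tends to $0$ as $y\to\infty$, locally uniformly in $p$. Hence the maximum is attained, and $E$ is positive and continuous. Taking $y=1/b$ for the lower bound and using $V\le c_-y^2$ for the upper bound, we get

$$\frac{c_--b}{c_+-b}\le E(p)<\frac{c_-}{c_+}.\tag{2.5}$$

Thus $E(0^+)=0$, $E(1^-)=1$, and $E$ maps $(0,1)$ onto $(0,1)$. We choose $\theta\in(0,1)$ such that

$$E(\theta)=\varepsilon=\frac{\gamma\beta}{1+\gamma\beta}.\tag{2.6}$$

Sections 2 and 3 apply to any solution of (2.6), and Proposition 4.1 will deduce that there is only one. From now on, $\sigma,a,b,c_\pm,V$ correspond to $p=\theta$.

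### 2.3 A Hamilton–Jacobi inequality

Let $y_*$ attain the maximum defining $E(\theta)$. Put

$$Q(y)=\varepsilon c_+y^2+(1-\varepsilon)y,\qquad D=Q-V.$$

By (2.6), $D\ge0$ on $[1/b,\infty)$ and $D(y_*)=0$. On $(0,1/b]$, the function $D(y)/y$ is affine, with limit $1-\varepsilon$ at $0$. Therefore $D\ge0$ on all of $[0,\infty)$, and $D'(y_*)=0$. We also have $y_*>1/b$, since $D(1/b)=0$ would give $D'(1/b)=\varepsilon-1\neq0$. Finally, $D''$ is nondecreasing and $D''\le2\varepsilon$.

Define the even function

$$U(y)=V(|y|)\quad\text{if }|y|\le y_*,\qquad U(y)=Q(|y|)\quad\text{if }|y|\ge y_*.$$

Its derivative is Lipschitz. On $(0,\infty)$, the quotient $U'(y)/y$ is nonincreasing, going from $2c_-<1$ to $2\varepsilon c_+>\varepsilon$. Hence

$$\varepsilon y\le U'(y)\le y\quad(y\ge0),\qquad \tfrac\varepsilon2y^2\le U(y)\le\tfrac12y^2.\tag{2.7}$$

**Lemma 2.1** *For all $y,v\in\mathbb R$,*

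$$R(y,v):=A(v)(v+\theta y)-(1+\theta)U(y)-(v-y)U'(y)\ \ge\ 0.$$

*Equality holds in each of the following cases:*

- *$y\ge y_*$ and $v=ay$;*
- *$1/b\le y\le y_*$ and $v=-1$;*
- *$0\le y\le1/b$ and $v=-by$.*

**Proof.** For a function $W$, write $\Lambda W(y,v)=(1+\theta)W(y)+(v-y)W'(y)$. From (2.4) and the definition of $V$ we obtain

$$v(v+\theta y)-\Lambda V(y,v)=(v+by)^2\qquad(0\le y\le1/b),\tag{2.8}$$

$$\Lambda V(y,-1)=1-\theta y\qquad(y\ge1/b),\tag{2.9}$$

$$(\varepsilon v+1-\varepsilon)(v+\theta y)-\Lambda Q(y,v)=\varepsilon(v-ay)^2.\tag{2.10}$$

Since $ay_*>a/b>1$, these identities give the three equality cases.

As $R(-y,-v)=R(y,v)$, we may assume $y\ge0$. For $v<-1$, (2.7) gives

$$\partial_vR=\varepsilon(v+\theta y)+A(v)-U'(y)\le0.$$

So we may also assume $v\ge-1$. Three cases remain.

*Case 1: $y\le y_*$ and $|v|\le1$.* If $y\le1/b$, use (2.8). Otherwise (2.9) gives

$$R(y,v)=(v+1)\big(v-1+\theta y-V'(y)\big).$$

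This is nonnegative because $V'(y)\le2c_-y=\theta y-2by\le\theta y-2$.

*Case 2: $y\le y_*$ and $v\ge1$.* By (2.10), $R=\varepsilon(v-ay)^2+\Lambda D(y,v)$.

Suppose first that $D'(y)>0$. Since $D'(y_*)=0$ and $D''$ is nondecreasing, $D$ is concave on $[0,y]$. As $D(0)=0$, we get $D(y)\ge yD'(y)$, and so $\Lambda D(y,v)\ge0$.

Suppose now that $D'(y)\le0$. Since $D''\le2\varepsilon$,

$$0\le D\Big(y-\frac{D'(y)}{2\varepsilon}\Big)\le D(y)-\frac{D'(y)^2}{4\varepsilon}.$$

Using $a<1$, we conclude that

$$R\ge\varepsilon(v-ay)^2+(v-ay)D'(y)+D(y)\ge D(y)-\frac{D'(y)^2}{4\varepsilon}\ge0.$$

*Case 3: $y\ge y_*$.* If $v\ge1$, use (2.10). If $|v|\le1$, then $v+\theta y>0$, and (2.10) gives

$$\frac{R(y,v)}{v+\theta y}=\varepsilon\,\frac{(ay-v)^2}{v+\theta y}-(1-\varepsilon)(1-v).$$

The derivative of the right side in $y$ has the sign of $(ay-v)\big(\theta ay+(2a+\theta)v\big)$. Both factors are nonnegative, because $ay>1$ and $\theta ay\ge\theta a/b=2a+\theta$. Since $R(y_*,v)\ge0$ by Case 1, the proof is complete. ■

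### 2.4 Convergence rates

**Theorem 2.1** *Under the standing assumptions, every solution $x:[0,\infty)\to\mathcal H$ of (DRYAD) satisfies, as $t\to\infty$,*

$$f(x(t))-\min f=\mathcal O(t^{-\theta}),\qquad \|\nabla f(x(t))\|=\mathcal O\big(t^{-\frac{1+\theta}2}\big),\qquad \|x(t)\|=\mathcal O\big(t^{\frac{1-\theta}2}\big).$$

*If $\nabla f$ is $L$-Lipschitz, then for all $t\ge0$*

$$f(x(t))-\min f\le\frac{L\operatorname{dist}(x(0),S)^2}{(1+\beta Lt)^\theta}.\tag{2.11}$$

**Proof.** Consider (2.1), and shift time so that the trajectory starts from $x_0$ at some $t_0>0$. Define

$$\mathcal E(t)=t^\theta f(x(t))+t^{1+\theta}\int_\Omega U\Big(\frac{x(t)}t\Big)d\mu.$$

This function is of class $C^1$ because $U'$ is Lipschitz. Put $y=x/t$ and $v=\dot x$. By convexity, $f(x)\le\langle g,x\rangle=-t\int A(v)y\,d\mu$. Also $\frac d{dt}f(x)=-\int A(v)v\,d\mu$. Lemma 2.1 then gives

$$\dot{\mathcal E}(t)\le-t^\theta\int_\Omega R(y,v)\,d\mu\le0.$$

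Together with (2.7), this yields

$$t^\theta f(x(t))+\tfrac\varepsilon2\,t^{\theta-1}\|x(t)\|^2\le t_0^\theta f(x_0)+\tfrac12t_0^{\theta-1}\|x_0\|^2.$$

The first and third estimates follow, and (2.3) gives the second. For (2.11), the normalized function satisfies $f(x_0)\le\frac{\beta L}2\|x_0\|^2$. Take $t_0=1/(\beta L)$, return to the original variables, and minimize over $x_*\in S$. ■

**Remark 2.1** A quadratic anchor would lose much in this argument. Suppose that $ky^2$ satisfies the inequality of Lemma 2.1 with an exponent $p$. Small values of $(y,v)$ force $k\ge c_-(p)$, and large values force $k\le\varepsilon c_+(p)$. Hence $p\le2\sqrt\varepsilon/(1+\varepsilon)$. By (2.5), $\theta$ is strictly larger. We shall see that it tends to zero only logarithmically with $\varepsilon$.

## 3 An unbounded trajectory of (DRYAD)

**Theorem 3.1** *Let $\beta,\gamma,r,L>0$, $\mathcal H=L^2(0,1)$ and $\varphi=r\|\cdot\|_{L^1}$. There exist a convex function $f:\mathcal H\to\mathbb R$, with $L$-Lipschitz gradient and $0\in S$, and a solution $x$ of (DRYAD) such that, as $t\to\infty$,*

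$$f(x(t))-\min f\asymp t^{-\theta},\qquad \|\nabla f(x(t))\|\asymp t^{-\frac{1+\theta}2},\qquad \operatorname{dist}(x(t),S)\asymp t^{\frac{1-\theta}2}.$$

*In particular, $x(t)$ has no weak sequential cluster point as $t\to\infty$, and $\int^\infty t\|\nabla f(x(t))\|^2dt=\infty$.*

We first construct the trajectory and the force along it. The function $f$ comes last.

### 3.1 The extremal profile

Let $s_1=b(1+y_*)/(1+b)$, so that $s_1>1$. Define

$$\xi(s)=\begin{cases}y_*s^a,&0<s\le1,\\ y_*+1-s,&1\le s\le s_1,\\ (s_1/b)(s/s_1)^{-b},&s\ge s_1,\end{cases}\qquad\qquad \chi=-A(\xi').$$

This is the motion of one material point under the force $\chi$. The point is first pushed away from the origin by a force above the threshold. It is then pulled back by a force exactly at the threshold, and finally by a force below it.

The function $\xi$ is concave on $(0,s_1]$. It is of class $C^1$ except at $s=1$, where $\xi'$ drops by $\Delta=1+ay_*$. The measure $d\chi$ is positive on $(0,1]$, with an atom at $1$. It vanishes on $(1,s_1]$ and is negative on $(s_1,\infty)$.

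Put $e(s)=\min(s^a,s^{-b})$. By (2.4),

$$s^{\theta-1}e(s)^2=\min(s^\sigma,s^{-\sigma}).\tag{3.1}$$

We have $\xi\asymp e$, and $|\chi|\le Ce/s$, $|\chi'|\le Ce/s^2$ almost everywhere. Hence

$$J(\nu)=\int_{(0,\infty)}s^\nu\xi(s)\,d\chi(s)$$

converges absolutely for $|\nu-\theta|<\sigma$. Set $q=\theta+\sigma/2$.

**Lemma 3.1** *We have $J(\theta)=0$ and $J(q)<0$.*

**Proof.** On the three pieces of $\xi$, the pair $(y,v)=(\xi/s,\xi')$ runs through the three equality cases of Lemma 2.1. Therefore

$$-\chi(s)\,\big(s^\theta\xi(s)\big)'=\frac d{ds}\Big[s^{1+\theta}U\big(\xi(s)/s\big)\Big]\qquad(s\ne1).$$

The bracket is continuous. By (2.7) and (3.1), both the bracket and $s^\theta\xi\chi$ tend to zero at $0$ and at $\infty$. Integration by parts gives $J(\theta)=0$.

It follows that $J(q)=\int s^\theta(s^{\sigma/2}-1)\,\xi\,d\chi$. This is negative by the sign pattern of $d\chi$. ■

A Lipschitz gradient cannot jump along a trajectory, so we round the corner of $\xi$. Fix $0<\delta_0<\min(\frac12,s_1-1)$. For $0<\delta\le\delta_0$, set

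$$\xi_\delta(s)=\xi(s)-\frac\Delta{4\delta}\big(\delta-|s-1|\big)_+^2,\qquad \chi_\delta=-A(\xi_\delta').$$

For $s\neq1$ we have

$$\xi_\delta'(s)=\xi'(s)+\frac\Delta2\operatorname{sgn}(s-1)\Big(1-\frac{|s-1|}\delta\Big)_+.\tag{3.2}$$

So $\xi_\delta$ is of class $C^1$ and concave on $(0,s_1]$, and hence positive. Uniformly in $\delta$,

$$\xi_\delta\asymp e,\qquad|\chi_\delta|\le|\xi'_\delta|\le\frac{Ce}s,\qquad|\chi_\delta'|\le\frac{Ce}{s^2}+\frac C\delta\,\mathbf 1_{\{|s-1|<\delta\}}.\tag{3.3}$$

The function $s^b\xi_\delta(s)$ is constant on $[s_1,\infty)$, and it is nondecreasing on $(0,s_1]$. Indeed, suppose that $s\le s_1$ and $\xi_\delta'(s)<0$. Concavity gives $\xi_\delta'(s)\ge-1$ and $\xi_\delta(s)\ge s_1/b$, so $s\xi_\delta'(s)+b\xi_\delta(s)\ge0$.

Since $\chi_\delta$ is nondecreasing on $(0,s_1]$, we obtain, for almost every $s$ and every $s'\ge s$,

$$\chi_\delta'(s)\Big(\xi_\delta(s')-(s/s')^b\xi_\delta(s)\Big)\ge0.\tag{3.4}$$

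### 3.2 Superposition of the profiles

Take $\Omega=(1,\infty)$ with the probability measure

$$d\mu=m\big(\lambda^{-2-\theta}+\lambda^{-2-q}\big)d\lambda,$$

where $m$ is a normalizing constant. The distribution function of $\mu$ identifies $L^2(\mu)$ isometrically with $L^2(0,1)$, and this identification commutes with $T$. The first term of the density produces the rate. The second compensates for the rounding and for the restriction to $\lambda>1$.

With $\delta(\lambda)=\delta_0\lambda^{-1/2}$, define for $t\ge1$

$$x(t)(\lambda)=\lambda\,\xi_{\delta(\lambda)}(t/\lambda),\qquad g(t)(\lambda)=\chi_{\delta(\lambda)}(t/\lambda).$$

**Lemma 3.2** *The curve $g$ is locally Lipschitz in $\mathcal H$, the curve $x$ is of class $C^1$, and $\dot x=-T(g)$. There is $t_0\ge1$ such that*

$$\|x(t)\|^2\asymp t^{1-\theta},\qquad\|g(t)\|^2\asymp t^{-1-\theta}\qquad(t\ge t_0),\tag{3.5}$$

*and such that, for almost every $t\ge t_0$,*

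$$\|\dot g(t)\|^2\le Ct^{-2-q},\qquad-\langle\dot g(t),x(t)\rangle\asymp t^{-1-q},\tag{3.6}$$

$$\langle\dot g(t),x(t')-x(t)\rangle\ge c\,t^{-1-q}\big(1-(t/t')^b\big)\qquad\text{for all }t'\ge t.\tag{3.7}$$

**Proof.** On compact time intervals, (3.3) bounds $x$, $g$ and their pointwise time derivatives by $C\lambda^{1-a}$. This function belongs to $L^2(\mu)$, since $2a+\theta=1+\sigma$. The regularity follows, and $\dot x=-T(g)$ holds by the definition of $\chi_\delta$. By Fubini's theorem and dominated convergence,

$$\dot g(t)(\lambda)=\lambda^{-1}\chi'_{\delta(\lambda)}(t/\lambda)\qquad\text{for almost every }t.$$

Fix a large $t$ and use the variable $s=t/\lambda\in(0,t)$. Then

$$\delta=\delta_0\sqrt{s/t},\qquad d\mu=m\big(t^{-1-\theta}s^\theta+t^{-1-q}s^q\big)ds\asymp t^{-1-\theta}s^\theta ds.$$

The rounding only affects the interior of $I_t=[1-t^{-1/2},1+t^{-1/2}]$. On this interval $\delta\asymp t^{-1/2}$.

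The estimates (3.5) now follow from (3.1) and (3.3). For the lower bounds it suffices to integrate over $s<1/2$. In the same way,

$$\|\dot g(t)\|^2\le Ct^{-3-\theta}\int_0^ts^{2+\theta}\chi_\delta'(s)^2ds\le Ct^{-3-\theta}(1+t^{1/2})\le Ct^{-2-q}.$$

Next, we have

$$\langle\dot g(t),x(t)\rangle=m\big(t^{-1-\theta}J_t(\theta)+t^{-1-q}J_t(q)\big),\qquad J_t(\nu)=\int_0^ts^\nu\xi_\delta(s)\chi_\delta'(s)\,ds.$$

Here the prime is the derivative at fixed $\delta$, evaluated at $\delta=\delta_0\sqrt{s/t}$. We claim that, for $\nu\in\{\theta,q\}$,

$$J_t(\nu)=J(\nu)+\mathcal O\big(t^{-1/2}+t^{\nu-\theta-\sigma}\big).\tag{3.8}$$

The integrals $J_t(\nu)$ and $J(\nu)$ agree on $(0,t)\setminus I_t$. The part of $J(\nu)$ over $(t,\infty)$ is $\mathcal O(t^{\nu-\theta-\sigma})$.

It remains to compare them on $I_t$. By (3.2), $\chi_\delta(s)$ is locally Lipschitz in $\delta$ with constant $C/\delta$, while $d\delta/ds=\delta/(2s)$. So the total derivative of $s\mapsto\chi_{\delta_0\sqrt{s/t}}(s)$ differs from $\chi_\delta'(s)$ by $\mathcal O(1)$ on $I_t$. This function equals $\chi$ at the endpoints of $I_t$, whence

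$$\int_{I_t}\chi_\delta'(s)\,ds=\int_{I_t}d\chi+\mathcal O(t^{-1/2}).$$

Both measures are nonnegative on $I_t$ and have bounded mass. The weights $s^\nu\xi_\delta$ and $s^\nu\xi$ both equal $y_*+\mathcal O(t^{-1/2})$ there. This proves (3.8).

Since $J(\theta)=0$, we obtain

$$\langle\dot g(t),x(t)\rangle=m\,t^{-1-q}\Big(J(q)+\mathcal O\big(t^{(\sigma-1)/2}+t^{-\sigma/2}\big)\Big).$$

As $J(q)<0$ and $0<\sigma<1$, this completes the proof of (3.6).

Finally, (3.4) gives $\langle\dot g(t),x(t')\rangle\ge(t/t')^b\langle\dot g(t),x(t)\rangle$. Combined with (3.6), this yields (3.7). ■

### 3.3 Construction of the convex function

**Proof of Theorem 3.1.** For $t,u\ge t_0$, set

$$h(t)=\int_t^\infty\langle g,T(g)\rangle\,dw,\qquad B(t,u)=h(t)-h(u)-\langle g(u),x(t)-x(u)\rangle.$$

Then $\dot h=\langle g,\dot x\rangle$. By (2.2) and (3.5), $h(t)\asymp t^{-\theta}$. We check that the triples $(x(t),g(t),h(t))$, together with $(0,0,0)$, satisfy the hypothesis of Lemma A.1.

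Let $t_0\le u\le t$ and $\ell=\min(1,t/u-1)$. Integrating the bound on $\|\dot g\|$ in (3.6) gives

$$\|g(t)-g(u)\|^2\le Cu^{-q}\ell^2.\tag{3.9}$$

We have $B(t,t)=0$ and $\partial_uB(t,u)=-\langle\dot g(u),x(t)-x(u)\rangle$. So (3.7) gives

$$B(t,u)\ge c\int_u^tw^{-1-q}\big(1-(w/t)^b\big)dw\ge cu^{-q}\ell^2.\tag{3.10}$$

For the last step, the integral increases with $t$, so we may assume $t\le2u$. We then use $1-(w/t)^b\ge b(t-w)/t$.

For the opposite order, divide (3.7) by $t'-t$ and let $t'\downarrow t$. We find that, for almost every $w\geq t_0$,

$$\frac d{dw}G(g(w))=-\langle\dot g(w),\dot x(w)\rangle\le-cw^{-2-q}.$$

By the convexity of $G$,

$$\begin{aligned}B(u,t)&=\int_u^t\langle g(w)-g(t),T(g(w))\rangle\,dw\ \ge\int_u^t\big(G(g(w))-G(g(t))\big)dw\\ &\ge c\int_u^t(w-u)w^{-2-q}dw\ \ge\ cu^{-q}\ell^2.\end{aligned}\tag{3.11}$$

By (3.9)–(3.11), both $B(t,u)$ and $B(u,t)$ are at least $c\|g(t)-g(u)\|^2$.

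Two inequalities involve the triple $(0,0,0)$. The first is $h(t)\ge c\|g(t)\|^2$, which follows from (3.5). For the second, the function $\langle g,x\rangle-h$ has derivative $\langle\dot g,x\rangle$, and it tends to zero by (3.5). So (3.6) gives

$$\langle g(t),x(t)\rangle-h(t)\asymp t^{-q}.\tag{3.12}$$

This is at least $c\|g(t)\|^2$, because $q<1+\theta$.

Lemma A.1 now provides a convex $f$ with globally Lipschitz gradient such that

$$f(0)=0,\qquad\nabla f(0)=0,\qquad f(x(t))=h(t),\qquad\nabla f(x(t))=g(t).$$

Thus $x$ solves (2.1) on $[t_0,\infty)$, and the values and gradients have the stated orders. The order of the distance follows from

$$\frac{h(t)}{\|g(t)\|}\le\operatorname{dist}(x(t),S)\le\|x(t)\|.$$

Finally, for $k>0$, replacing $f$ by $k^{-1}f(k\,\cdot)$ and $x$ by $k^{-1}x(t_0+k\,\cdot)$ preserves (2.1) and multiplies the Lipschitz constant by $k$. So this constant can be prescribed. ■

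**Remark 3.1** The divergence is due to concentration. The change of variable in Lemma 3.2 gives $\|x(t)\|_{L^1}\asymp t^{-b}$. The trajectory therefore converges to a minimizer in the norm of the friction, while it moves away from all minimizers in $\mathcal H$.

## 4 The exponent and the finite dimensional case

### 4.1 Dependence on the parameters

**Proposition 4.1** *Equation (2.6) has a unique solution. The map $\gamma\beta\mapsto\theta$ is an increasing homeomorphism from $(0,\infty)$ onto $(0,1)$, and*

$$\theta\sim\frac{\ln2}{\ln(1/(\gamma\beta))}\quad\text{as }\gamma\beta\to0,\qquad\qquad1-\theta\sim\frac1{8\gamma^2\beta^2}\quad\text{as }\gamma\beta\to\infty.$$

**Proof.** If (2.6) had two solutions, Theorem 2.1 for the larger would contradict Theorem 3.1 for the smaller. So the continuous function $E$ is injective. In view of its limits, it is an increasing homeomorphism of $(0,1)$.

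As $\theta\to1$, we have $b\to0$ and $c_+\to\frac12$. Then (2.5) gives $1-\varepsilon\sim2\sigma$. Hence $1-\theta\sim\sigma^2/2\sim(1-\varepsilon)^2/8$, where $1-\varepsilon=1/(1+\gamma\beta)$.

As $\theta\to0$, we have $b\sim\theta/2$, $b^\theta\to1$ and $c_+\to1$. Uniformly in $y\ge1/b$, the quotient defining $E(\theta)$ equals

$$\frac{(1+o(1))\,y^\theta-2}{(1+o(1))\,y}.$$

For fixed $M>2$, the choice $y=M^{1/\theta}$ gives $\varepsilon\ge c_MM^{-1/\theta}$ for small $\theta$. For fixed $M\in(1,2)$ and small $\theta$, the quotient is negative when $y^\theta\le M$. Otherwise it is at most $2y^{\theta-1}\le2M^{1-1/\theta}$. Therefore $\theta\ln(1/\varepsilon)\to\ln2$. ■

### 4.2 The $\ell^1$ friction in $\mathbb R^n$

In $\mathbb R^n$, the potential $r\|\cdot\|_1$ satisfies $(DF)_r$, and each trajectory eventually follows the gradient flow. The exponent $\theta$ nevertheless governs the uniform estimates.

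For comparison, the friction $r\|\cdot\|_2$ gives $\dot x=-k(t)\nabla f(x)$ with a scalar $k(t)\ge\beta$. The classical gradient flow estimate then yields $f(x(t))-\min f\le\operatorname{dist}(x(0),S)^2/(2\beta t)$.

**Corollary 4.1** *Fix $\beta,\gamma,r,L>0$ and let*

$$\mathcal W(t)=\sup\frac{f(x(t))-\min f}{\operatorname{dist}(x(0),S)^2}.$$

*The supremum runs over all $n\ge1$, all convex $f:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient and $S\ne\emptyset$, and all solutions of (DRYAD) with $\varphi=r\|\cdot\|_1$ and $x(0)\notin S$. There is $c>0$, depending only on $\gamma\beta$, such that*

$$\frac{cL}{(1+\beta Lt)^\theta}\le\mathcal W(t)\le\frac L{(1+\beta Lt)^\theta}\qquad(t\ge0).$$

**Proof.** The upper bound is (2.11). By the final rescaling in its proof, the example of Theorem 3.1 satisfies

$$f(x(t))\ge cL(1+\beta Lt)^{-\theta}\|x(0)\|^2\qquad(t\ge0),$$

with $c$ depending only on $\varepsilon$. It suffices to approximate this example in the normalized variables.

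Let $P_n$ be the orthogonal projection onto the step functions on $n$ equal subintervals of $(0,1)$. This subspace is invariant under $T$. Let $x_n$ solve

$$\dot x_n=-T(P_n\nabla f(x_n)),\qquad x_n(0)=P_nx(0).$$

Then $\|\dot x_n-\dot x\|\le\varepsilon^{-1}\big(\beta L\|x_n-x\|+\|P_ng-g\|\big)$. By Gronwall's lemma and dominated convergence, $x_n(t)\to x(t)$ for each $t$.

Identify a step function with its vector of values in $\mathbb R^n$, and let $f_n$ be the restriction of $nf$. The Euclidean gradient of $f_n$ is $P_n\nabla f$, which is $\beta L$-Lipschitz. So $x_n$ solves (2.1) in $\mathbb R^n$ for $f_n$, and $0$ minimizes $f_n$. Moreover

$$\frac{f_n(x_n(t))}{\|x_n(0)\|_2^2}=\frac{f(x_n(t))}{\|x_n(0)\|_{L^2}^2}\longrightarrow\frac{f(x(t))}{\|x(0)\|_{L^2}^2}.\qquad ■$$

In these examples $r$ is fixed and $\|x_n(0)\|_2$ grows like $\sqrt n$. Equivalently, one can keep the initial point bounded and take $r$ of order $n^{-1/2}$.

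## 5 Time scaling and averaging with Coulomb friction

Let $\alpha>1$ and $s_0>0$. Following [4], the paper [3] derives from (DRYAD) the inertial system

$$\text{(iDRYAD)}\qquad\ddot z+\frac\alpha s\dot z+\frac{\gamma\beta+1}\gamma\nabla f(y)+\frac1\gamma\nabla\varphi_{\frac s{\gamma(\alpha-1)}}\Big(-\frac s{\gamma(\alpha-1)}\nabla f(y)\Big)=0.$$

Here $y=z+\frac s{\alpha-1}\dot z$, and $\varphi_\lambda$ is the Moreau envelope of $\varphi$. For $\varphi=r\|\cdot\|$ and $\alpha>3$, [3, Theorem 4.1] gives the rate $\mathcal O(1/s^2)$ for the values, together with weak convergence.

**Theorem 5.1** *Make the standing assumptions.*

*(i) If $\alpha>1+2\theta$, every solution of (iDRYAD) satisfies $f(z(s))-\min f=\mathcal O(s^{-2\theta})$.*

*(ii) For the function $f$ of Theorem 3.1 and every $\alpha>1$, there is a solution with $\dot z(s_0)=0$ such that, for all large $s$,*

$$f(z(s))-\min f\ge cs^{-2\theta},\qquad\|z(s)\|\ge cs^{1-\theta}.$$

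**Proof.** The function $\nabla\varphi_\lambda(\lambda w)$ is the pointwise truncation of $w$ at $\pm r$. In the normalized variables, (iDRYAD) is therefore

$$\ddot z+\frac\alpha s\dot z+T(\nabla f(y))=0,\qquad\text{that is,}\qquad\dot y=-\frac s{\alpha-1}T(\nabla f(y)).$$

Hence $y(s)=x(\tau(s))$, where $x$ solves (2.1) and $\tau(s)=t_0+\frac{s^2-s_0^2}{2(\alpha-1)}$. As in [3, 4], $z$ is the average

$$z(s)=\Big(\frac{s_0}s\Big)^{\alpha-1}z(s_0)+\frac{\alpha-1}{s^{\alpha-1}}\int_{s_0}^sw^{\alpha-2}x(\tau(w))\,dw.\tag{5.1}$$

Jensen's inequality and Theorem 2.1 give (i).

For (ii), take the curves $x,g$ of Section 3.2 and $z(s_0)=x(t_0)$. The rescaling that prescribes $L$ only changes constants in what follows.

Let $t\ge t_0$ and $u\ge s_1t$. We have $x(t)>0$, and $g(u)(\lambda)$ can be negative only for $\lambda>2u/3$. By (3.3), this region contributes to $\langle g(u),x(t)\rangle$ at least

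$$-Ct^au^{a-1}\int_{2u/3}^\infty\lambda^{-1-\sigma}d\lambda\ge-Ct^au^{-1-b}.$$

The region $t<\lambda<u/s_1$ contributes at least $ct^au^{-1-b}\int_t^{u/s_1}d\lambda/\lambda$. Hence there is a constant $K$ such that

$$\langle g(u),x(t)\rangle\ge t^au^{-1-b}\qquad\text{whenever }t\ge t_0\text{ and }u\ge Kt.$$

Choose $u=K\tau(s)$, so that $u\asymp s^2$. Since $a-b-1=-\theta$, formula (5.1) gives $\langle g(u),z(s)\rangle\ge cs^{-2\theta}$ for large $s$. By convexity and (3.12),

$$f(z(s))\ge\langle g(u),z(s)\rangle-\big(\langle g(u),x(u)\rangle-h(u)\big)\ge cs^{-2\theta}-Cs^{-2q}.$$

As $q>\theta$, the first bound follows. The second follows from $\|z(s)\|\ge\langle g(u),z(s)\rangle/\|g(u)\|$ and (3.5). ■

## 6 Conclusion

With Coulomb friction, the dual estimate of [3] remains valid for (DRYAD). Weak convergence, the rate $1/t$, and the accelerated rate $1/s^2$ all fail in $L^2(0,1)$. The optimal rates are $t^{-\theta}$ and, for $\alpha>1+2\theta$, $s^{-2\theta}$. In neither case can $\mathcal O$ be replaced by $o$.

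Our example is nonlocal and, necessarily, not coercive. We do not know whether a quadratic energy, or a convex integral functional, can produce the same exponent. It would also be of interest to find how large the dimension must be, in terms of $t$, for the lower bound of Corollary 4.1 to hold.

## A Extension of convex data

The following criterion is due to [13] for finite families, and to [5] for arbitrary subsets of a Hilbert space. We include a short proof.

**Lemma A.1** *Let $L>0$, and let $(x_i,g_i,h_i)_{i\in I}$ be a nonempty family in $\mathcal H\times\mathcal H\times\mathbb R$ such that*

$$B_{ij}:=h_i-h_j-\langle g_j,x_i-x_j\rangle\ge\frac1{2L}\|g_i-g_j\|^2\qquad(i,j\in I).$$

*Then there is a convex $f:\mathcal H\to\mathbb R$ with $L$-Lipschitz gradient such that $f(x_i)=h_i$ and $\nabla f(x_i)=g_i$ for all $i$.*

**Proof.** Consider the lower semicontinuous convex function

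$$F(z)=\sup_j\Big\{h_j+\langle g_j,z-x_j\rangle+\frac1{2L}\|g_j\|^2\Big\}.$$

At $z_i=x_i-g_i/L$, the term of index $j$ equals

$$h_i-\frac1{2L}\|g_i\|^2-B_{ij}+\frac1{2L}\|g_i-g_j\|^2,$$

which is largest for $j=i$. So $F$ is proper, $F(z_i)=h_i-\|g_i\|^2/(2L)$, and $g_i\in\partial F(z_i)$.

The Moreau envelope $f(x)=\min_z\{F(z)+\frac L2\|x-z\|^2\}$ is convex with $L$-Lipschitz gradient. For $x=x_i$, the minimum is attained at $z_i$. Hence $f(x_i)=h_i$ and $\nabla f(x_i)=L(x_i-z_i)=g_i$. ■
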